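# Optimal Control of Semilinear Parabolic Equations with a Small Pointwise-in-Time $L^1$ Budget: Concentration and the Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking problems for semilinear parabolic equations in dimension $n=2,3$, with Tikhonov parameter $\kappa$ and constraint $\|u(t)\|_{L^1(\Omega)}\le\gamma$, and ask how a small budget $\gamma$ is spent. Call peaks the points where, at a given time, the adjoint state of the zero control has maximal modulus. If the peaks form a null set and $\kappa$ is fixed, the problem has exactly one stationary control for small $\gamma$, however large the target is. If the peaks are nondegenerate and $\kappa$ does not decay too fast, the optimal controls concentrate at them. The shares of the budget then solve an explicit limit problem depending on $\theta=\lim(\gamma^n/\kappa^2)^{1/(n+2)}$. We identify a number $\theta^*\in(0,\infty]$ such that uniqueness under all perturbations of order $\gamma$ of the target holds for $\theta<\theta^*$ and fails for $\theta>\theta^*$. For $\theta=0$ the budget is split among all peaks. For $\theta=\infty$ it goes to one peak at a time, provided that the second state derivative of the Hamiltonian is continuous and negative at the peaks. Examples show that it can jump arbitrarily often.

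## 1. Introduction

This paper concerns the behavior, as $\gamma\to0$, of the control problem
$$
(\mathrm P)\qquad \inf_{u\in U_{ad}\cap L^\infty(Q)}J(u):=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\kappa2\int_Qu^2\,dx\,dt .
$$
Here $\kappa>0$,
$$
U_{ad}=\{u\in L^\infty(0,T;L^1(\Omega)):\|u(t)\|_{L^1(\Omega)}\le\gamma\ \text{ for a.a. }t\},
$$
and $y_u$ solves
$$
\partial_ty+Ay+a(x,t,y)=u\ \text{ in }Q=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,
\tag{1.1}
$$
with $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. Exponential and cubic nonlinearities are allowed.

Casas and Kunisch [6] proved existence, optimality conditions and sparsity for (P). They showed that the constraint is inactive for large $\gamma$. Near a fixed $\gamma>0$ they obtained Hölder stability under a sufficient second order condition, and Lipschitz stability when $J''$ is positive on all of $L^2(Q)$. We look at the other end of the range of $\gamma$: *how is a small budget spent, and is there only one optimal way to spend it?*

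Let $\hat y$ and $\hat\varphi$ be the state and adjoint state of the zero control. To first order, the budget should go to the *peaks*, the points where $|\hat\varphi(\cdot,t)|$ is maximal. The first difficulty is that a small budget does not make (P) convex, since $J''(0)$ is independent of $\gamma$ and may be indefinite. Uniqueness comes from sparsity instead. If $\kappa$ is fixed and the peaks form a null set, which is true for generic targets, then for small $\gamma$ there is exactly one stationary control. It satisfies the sufficient second order condition and is Lipschitz in $\gamma$ (Theorem 3.2).

The second difficulty is that first order information does not say how peaks of equal height share the budget. Such ties are typical for symmetric data. Two terms compete. The Tikhonov term contributes $\gamma(\kappa\gamma)^{2/(n+2)}$ and favors splitting. The interaction through the state equation contributes $\gamma^2$ and may favor the opposite. Their ratio is
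$$
\theta=(\gamma^n/\kappa^2)^{1/(n+2)} .
$$
Assume that the peaks are nondegenerate, in the sense of (H) in Section 4, and that $\gamma^\sigma\le\kappa\le C$ for some $\sigma$ with $(n-2)\sigma<2$. This lower bound on $\kappa$ is a restriction only when $\theta\to\infty$. We prove the following.

- The shares of the budget converge, along subsequences, to minimizers of an explicit functional $F_\theta$ (Theorem 4.1). For bounded $\theta$ the controls are asymptotically truncated paraboloids, and their supports have measure of order $(\kappa\gamma)^{n/(n+2)}$.
- Let $\theta^*$ be the value at which $F_\theta$ ceases to be convex. Below $\theta^*$ there is one stationary control for every target within $O(\gamma)$ of $y_d$. Above $\theta^*$ some such target has two global solutions (Theorem 5.1). For two symmetric peaks, $\theta^*$ is given by a Rayleigh quotient and $y_d$ itself is such a target.
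- If $\theta\to\infty$ and $1-a_{yy}(x,t,\hat y)\hat\varphi$ is continuous and negative at the peaks, the budget goes to one peak at a time. It may change peak arbitrarily often (Theorems 6.2 and 6.3).

The case $\theta=\theta^*$ is not treated. If there is a single peak at almost every time, then $\theta^*=\infty$. We then obtain uniqueness for $\gamma=O(\kappa^{2/n})$ and do not claim that this range is optimal.

We know of no earlier study of the limit $\gamma\to0$. Later work on this constraint, such as [5, 7], deals with infinite horizons and with discretization. The uniqueness results that we know for semilinear tracking problems need a small adjoint state [1] or small data [15]. Nonuniqueness for suitable data was proved in [8, 14]. Our proof of Theorem 5.1(ii) is a quantitative relative of the Chebyshev set argument of [8]. Controls supported where the adjoint state is extremal are familiar from problems in measure spaces [4]. Truncated paraboloids and the exponent $2/(n+2)$ also occur in quadratically regularized optimal transport [9], and the weights in Corollary 4.4 are those of Laplace's method [10]. The idea of localizing second order conditions by oscillating perturbations, which we use in Section 6, appears in [12].

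The paper is arranged as follows. Section 2 contains estimates that are uniform in $\gamma$ and $\kappa$. Section 3 treats fixed $\kappa$. The limit problem is derived in Section 4, and the critical budget is determined in Section 5. The last section describes the optimal controls far above it.

## 2. Analysis of the state equation

We keep the assumptions of [6].

- We have $y_0\in L^\infty(\Omega)$, and the coefficients $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic.
- The Carathéodory function $a$ is of class $C^2$ in $y$, and $a_y\ge C_a$ for some $C_a\in\mathbb R$.
- On each set $Q\times[-M,M]$, the derivatives $a_y$ and $a_{yy}$ are bounded, and $a_{yy}$ is continuous in $y$ uniformly in $(x,t)$.
- The functions $a(\cdot,\cdot,0)$ and $y_d$ belong to $L^{\hat r}(0,T;L^{\hat p}(\Omega))$, where $\hat r,\hat p\ge2$ and $\frac1{\hat r}+\frac n{2\hat p}<1$.

We write $L^r(L^p)$ for $L^r(0,T;L^p(\Omega))$ and omit the arguments $(x,t)$ of $a$.

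Let $(\mathrm P_\zeta)$ be the problem with target $y_d+\gamma\zeta$, and let $J_\zeta$ be its cost. Throughout, the parameters satisfy
$$
\gamma^\sigma\le\kappa\le C,\qquad\|\zeta\|_{L^\infty(Q)}\le C,\qquad\text{with a fixed }\sigma>0\text{ such that }(n-2)\sigma<2.
\tag{2.1}
$$
Constants and $o(\cdot)$ terms are uniform under (2.1) as $\gamma\to0$.

The adjoint state $\varphi_u\in C(\bar Q)$ solves
$$
-\partial_t\varphi+A^*\varphi+a_y(y_u)\varphi=y_u-y_d-\gamma\zeta,\qquad\varphi(T)=0,
\tag{2.2}
$$
with zero boundary values. By [6, Sections 3 and 4], $(\mathrm P_\zeta)$ has a solution, and every local solution is *stationary*. This means that $u\in L^\infty(Q)$ and $u(t)=\Pi_\gamma(\varphi_u(t))$, where
$$
\Pi_\gamma(\varphi)=-\tfrac1\kappa\operatorname{sign}(\varphi)\,(|\varphi|-\lambda)^+
\tag{2.3}
$$
is the $L^2(\Omega)$ projection of $-\varphi/\kappa$ onto the $L^1$ ball of radius $\gamma$. The *threshold* $\lambda$ is the least nonnegative number for which (2.3) has $L^1$ norm at most $\gamma$. If $\lambda>0$, this norm equals $\gamma$.

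Let $\hat y$ and $\hat\varphi$ correspond to $u=0$ and $\zeta=0$. Set
$$
\hat b=a_y(\hat y),\qquad w=1-a_{yy}(\hat y)\hat\varphi .
$$
Thus $w$ is the second derivative of the Hamiltonian with respect to the state.

Let $b\in L^\infty(Q)$ with $b\ge C_a$, and let $z$ solve $\partial_tz+Az+bz=v$ with zero initial and boundary values. Aronson's Gaussian bound [2] and the comparison principle give
$$
\|z(t)\|_{L^r(\Omega)}\le C\int_0^t(t-s)^{-\frac n2(\frac1p-\frac1r)}\|v(s)\|_{L^p(\Omega)}\,ds,\qquad1\le p\le r\le\infty,
\tag{2.4}
$$
with $C$ independent of $b$. The same holds for the backward equation.

For $b=\hat b$ we denote the solution by $z_v$. We write $\phi_g$ for the solution of $-\partial_t\phi+A^*\phi+\hat b\phi=g$ with zero final and boundary values. By the Hölder estimates of [11, Chapter III, §10], the map $g\mapsto\phi_g$ is compact from $L^\infty(L^2)$ into $C(\bar Q)$.

Green's function defines $z_\nu$ also for weakly measurable $\nu\in L^2(0,T;M(\Omega))$. Then (2.4) holds with $p=1$, and
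$$
\int_Qg\,z_\nu\,dx\,dt=\int_Q\phi_g\,d\nu\qquad\forall g\in L^\infty(L^2).
\tag{2.5}
$$
The function $z_\nu$ solves the equation in the sense of distributions [3], so $\nu\mapsto z_\nu$ is injective.

**Lemma 2.1.** *For some $r>2$, the map $\nu\mapsto z_\nu$ is bounded from $L^2(0,T;M(\Omega))$ to $L^r(Q)$. If $\nu_k$ is bounded in the former space and $\nu_k\overset*\rightharpoonup\nu$ in $C(\bar Q)^*$, then $z_{\nu_k}\to z_\nu$ in $L^2(Q)$.*

*Proof.* Since $n/4<1$, the first claim follows from (2.4) and Young's inequality. The set $\{\phi_g:\|g\|_\infty\le1\}$ is precompact in $C(\bar Q)$, so (2.5) gives $z_{\nu_k}\to z_\nu$ in $L^1(Q)$. Interpolation concludes the proof. ∎

**Lemma 2.2.** *Every feasible control satisfies $\|y_u-\hat y\|_{L^\infty(L^2)}\le C\gamma$. There is $C_0\ge1$ such that every stationary control satisfies $|u|\le C_0/\kappa$. Uniformly for feasible controls with $|u|\le C_0/\kappa$, we have*
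$$
\|y_u-\hat y\|_{L^\infty(Q)}=o(1),\qquad\|y_u-\hat y-z_u\|_{L^2(Q)}=o(\gamma),\qquad\|\varphi_u-\hat\varphi\|_{L^\infty(Q)}\le C_1\gamma,
\tag{2.6}
$$
$$
\varphi_u-\hat\varphi=\phi_g\quad\text{with}\quad g=(w+o(1))(y_u-\hat y)-\gamma\zeta,
\tag{2.7}
$$
*where $o(1)$ refers to $L^\infty(Q)$, and*
$$
J_\zeta(u)=J_\zeta(0)+\int_Q\Big(\hat\varphi u+\frac\kappa2u^2\Big)+\int_Q\Big(\frac12wz_u^2-\gamma\zeta z_u\Big)+o(\gamma^2).
\tag{2.8}
$$

*Proof.* The function $z=y_u-\hat y$ solves a linear equation with source $u$ and potential $\int_0^1a_y(\hat y+\tau z)\,d\tau\ge C_a$. Hence (2.4) gives $\|z\|_{L^\infty(L^2)}\le C\gamma$. Applying (2.4) to (2.2) we get $\|\varphi_u\|_\infty\le C_0$. By (2.3), stationary controls therefore satisfy $|u|\le C_0/\kappa$.

Choose $p>n/2$ with $\sigma(p-1)<1$, which is possible by (2.1). If $u$ is feasible and $|u|\le C_0/\kappa$, then
$$
\|u(t)\|_{L^p(\Omega)}^p\le C\gamma\kappa^{1-p}\le C\gamma^{1-\sigma(p-1)} .
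$$
So $\|z\|_\infty\to0$ by (2.4).

Subtracting the adjoint equations gives $\varphi_u-\hat\varphi=\phi_g$ with $g=z-(a_y(y_u)-\hat b)\varphi_u-\gamma\zeta$. This function is $O(\gamma)$ in $L^\infty(L^2)$. The last estimate in (2.6) follows, and then (2.7).

Finally, put
$$
R=a(y_u)-a(\hat y)-\hat bz=\big(\tfrac12a_{yy}(\hat y)+o(1)\big)z^2 .
$$
Then $z=z_u-z_R$, and $\|z_R\|_{L^2(Q)}\le C\|z\|_\infty\|z\|_{L^2(Q)}=o(\gamma)$. Since $\int_Q(\hat y-y_d)z=\int_Q\hat\varphi(u-R)$, we have
$$
J_\zeta(u)-J_\zeta(0)=\int_Q\Big[\hat\varphi(u-R)-\gamma\zeta z+\frac12z^2+\frac\kappa2u^2\Big],
$$
which yields (2.8). ∎

## 3. Uniqueness and stability for a fixed Tikhonov parameter

Define
$$
\Lambda(t)=\|\hat\varphi(t)\|_{L^\infty(\Omega)},\qquad d(x,t)=\Lambda(t)-|\hat\varphi(x,t)|,\qquad K(t)=\{x\in\bar\Omega:d(x,t)=0\}.
$$
The points of $K(t)$ are the peaks. Define $\delta_\gamma(t)>0$ and $\Omega_\gamma(t)$ by
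$$
\int_\Omega(\delta_\gamma(t)-d(x,t))^+dx=\kappa\gamma,\qquad\Omega_\gamma(t)=\{x\in\Omega:d(x,t)\le\delta_\gamma(t)+2C_1\gamma\}.
$$
Since $d(\cdot,t)$ is continuous and has a zero, $\delta_\gamma(t)\to0$ as $\gamma\to0$.

**Lemma 3.1.** *Let $\|\varphi-\hat\varphi(t)\|_{L^\infty(\Omega)}\le C_1\gamma$, and let $\lambda$ be the threshold of $\Pi_\gamma(\varphi)$. Then*
$$
\lambda\ge\Lambda(t)-\delta_\gamma(t)-C_1\gamma,\qquad\{|\varphi|\ge\lambda\}\subset\Omega_\gamma(t).
\tag{3.1}
$$
*If $\varphi'$ satisfies the same assumption, then*
$$
\|\Pi_\gamma(\varphi)-\Pi_\gamma(\varphi')\|_{L^1(\Omega)}\le\kappa^{-1}|\Omega_\gamma(t)|\,\|\varphi-\varphi'\|_{L^\infty(\Omega)}.
\tag{3.2}
$$

*Proof.* We have
$$
\kappa\gamma\ge\int_\Omega(|\varphi|-\lambda)^+\ge\int_\Omega(\Lambda-\lambda-C_1\gamma-d)^+ .
$$
This gives the bound on $\lambda$, and the inclusion follows from it.

The difference $v$ of the two projections vanishes outside $\Omega_\gamma(t)$. Their variational inequalities give $\kappa\|v\|_{L^2}^2\le-\int_\Omega(\varphi-\varphi')v$. Together with $\|v\|_{L^1}^2\le|\Omega_\gamma(t)|\|v\|_{L^2}^2$, this proves (3.2). ∎

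**Theorem 3.2.** *Fix $\kappa>0$ and assume that $|K(t)|=0$ for almost all $t$. There exist $\gamma_0,L>0$ such that, for $\gamma\le\gamma_0$, problem (P) has exactly one stationary control $u_\gamma$, which is therefore its only local or global solution. Moreover:*

1. *$\|u_\gamma-u_{\gamma'}\|_{L^\infty(L^1)}\le L|\gamma-\gamma'|$ for all $\gamma,\gamma'\in(0,\gamma_0]$;*
2. *$J''(u_\gamma)v^2\ge\frac\kappa2\|v\|^2_{L^2(Q)}$ for all $v$ in the critical cone $C_{u_\gamma}$ of [6, Section 5];*
3. *$\|u_\gamma-\Pi_\gamma(\hat\varphi)\|_{L^1(Q)}=o(\gamma)$.*

*Proof.* Put $\omega_\gamma(t)=|\Omega_\gamma(t)|$. By dominated convergence, $\omega_\gamma\to0$ in $L^5(0,T)$.

Let $u$ and $u'$ be stationary for budgets $\gamma\ge\gamma'$. Subtracting the state equations and the adjoint equations and using (2.4), we get
$$
\|\varphi_u-\varphi_{u'}\|_\infty\le C\|y_u-y_{u'}\|_{L^\infty(L^2)}\le C\|u-u'\|_{L^5(L^1)} .
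$$
By (2.3), $\|\Pi_\gamma(\varphi)-\Pi_{\gamma'}(\varphi)\|_{L^1(\Omega)}\le\gamma-\gamma'$ for every $\varphi$. Hence (3.2) yields
$$
\|u(t)-u'(t)\|_{L^1(\Omega)}\le\gamma-\gamma'+C\omega_\gamma(t)\|u-u'\|_{L^5(L^1)} .
$$
For small $\gamma$ we take the $L^5(0,T)$ norm, absorb the last term, and insert the result back into this inequality. This proves uniqueness and statement 1. Statement 3 follows from (3.2) with $\varphi'=\hat\varphi(t)$.

By [6, (5.2)], a critical direction $v$ vanishes where $|\varphi_{u_\gamma}|$ is below the threshold. So $v(t)$ vanishes outside $\Omega_\gamma(t)$. By (2.4), the corresponding linearized state $z$ satisfies
$$
\|z\|_{L^2(Q)}\le C\|v\|_{L^{3/2}(Q)}\le C\|\omega_\gamma\|_{L^1(0,T)}^{1/6}\|v\|_{L^2(Q)} .
$$
Since $J''(u_\gamma)v^2\ge\kappa\|v\|_{L^2(Q)}^2-C\|z\|^2_{L^2(Q)}$, statement 2 follows. ∎

**Remark 3.3.** The hypothesis holds for the targets $y_d+g$ with $g$ in a dense $G_\delta$ subset of $C(\bar Q)$. Indeed, the adjoint state of the zero control for such a target is $\hat\varphi-\phi_g$. The function $g\mapsto\int_0^T\|\hat\varphi(t)-\phi_g(t)\|_\infty\,dt$ is convex and continuous. By Mazur's theorem [13], it is Gâteaux differentiable on a dense $G_\delta$ set. Each Borel selection $x(t)\in\Omega$ of peaks gives a subgradient $z_\nu$, where $\nu(t)=\pm\delta_{x(t)}$. Since $\nu\mapsto z_\nu$ is injective, differentiability forces a single peak for almost all $t$.

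## 4. Concentration and the limit problem

From now on we assume:

**(H)** *The derivatives $\nabla_x\hat\varphi$ and $D_x^2\hat\varphi$ exist and are continuous in $\Omega\times[0,T]$. For $t\in[0,T)$, the sets $K(t)$ lie in a fixed compact subset of $\Omega$, and $D_x^2\hat\varphi(\cdot,t)$ is nonsingular on $K(t)$.*

Then $K(t)=\{x_1(t),\dots,x_{N(t)}(t)\}$ is finite for $t<T$. We order it lexicographically, so that the $x_i$ are Borel functions. Set
$$
s_i=-\operatorname{sign}\hat\varphi(x_i,t),\qquad H_i=D_x^2d(x_i,t),\qquad\alpha=\frac2{n+2},\qquad\varepsilon=(\kappa\gamma)^\alpha .
$$
The matrices $H_i$ are positive definite. Let $V_i(t)$ be the set of points of $\Omega$ whose nearest peak is $x_i(t)$.

We need two consequences of (H). First, there are $r_0,C>0$, independent of $t<T$, such that
$$
d\le\Lambda+s_i\hat\varphi\le C|x-x_i|^2\quad\text{in }B_{r_0}(x_i)\subset\Omega .
\tag{4.1}
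$$
Hence $\delta_\gamma(t)\le C\varepsilon$ for small $\gamma$.

Second, fix $T'<T$. The compact set $\{d=0,\ t\le T'\}$ is covered by finitely many cylinders $B\times I$ such that $d(\cdot,t)$ is uniformly convex on the doubled ball $2B$ for $t\in I$. Outside these cylinders $d$ has a positive lower bound. So for $t\le T'$ the number $N(t)$ is bounded, the peaks are uniformly separated, the $H_i$ are uniformly positive definite, and
$$
|\{x\in\Omega:d(x,t)\le\delta\}|\le C_{T'}\,\delta^{n/2}\qquad\forall\delta>0 .
\tag{4.2}
$$

For $\mu\ge0$, define
$$
c_i(t)=\Big(\frac{\sqrt{\det H_i}}{\alpha\,2^{n/2}|B_1|}\Big)^{\alpha},\qquad U_i^\mu(X)=\Big(c_i\mu^\alpha-\tfrac12X\cdot H_iX\Big)^+ .
$$
The functions $c_i$ are uniformly bounded. Integration over $\mathbb R^n$ gives
$$
\int U_i^\mu=\mu,\qquad|\{U_i^\mu>0\}|=\frac{\mu^{1-\alpha}}{\alpha c_i},\qquad\int\Big(\tfrac12(X\cdot H_iX)\,U_i^\mu+\tfrac12(U_i^\mu)^2\Big)=\frac{c_i\mu^{1+\alpha}}{1+\alpha}.
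\tag{4.3}
$$

Let $\mathcal S$ be the set of measurable families $m=(m_i(t))_{i\le N(t)}$ with $m_i\ge0$ and $\sum_im_i=1$. It is convex and sequentially compact for the weak\* convergence of each component. For any family $m$ we write
$$
\nu_m(t)=\sum_is_im_i(t)\,\delta_{x_i(t)},\qquad z_m=z_{\nu_m}.
$$
On $\mathcal S$ we define
$$
E(m)=\frac1{1+\alpha}\int_0^T\sum_ic_im_i^{1+\alpha}\,dt,\qquad G_\zeta(m)=\int_Q\Big(\frac12wz_m^2-\zeta z_m\Big)dx\,dt,
$$
$$
F_\theta=E+\theta G_\zeta\quad(0\le\theta<\infty),\qquad F_\infty=G_\zeta .
$$
The functional $E$ is strictly convex and weak\* lower semicontinuous. By Lemma 2.1, $G_\zeta$ is weak\* continuous.

We consider parameters satisfying (2.1) such that
$$
\gamma_k\to0,\qquad\theta_k:=\gamma_k/\varepsilon_k=(\gamma_k^n/\kappa_k^2)^{1/(n+2)}\to\theta\in[0,\infty],\qquad\zeta_k\overset*\rightharpoonup\zeta .
\tag{4.4}
$$
We denote the corresponding problems and costs by $(\mathrm P_k)$ and $J_k$. Note that $\varepsilon_k^{1+n/2}=\kappa_k\gamma_k$ and $\varepsilon_k^{n/2}=\theta_k\kappa_k$. The *shares* of a control $u_k$ are
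$$
m_{k,i}(t)=\gamma_k^{-1}\int_{V_i(t)}|u_k(x,t)|\,dx .
$$
Finally, set $\rho_k=\gamma_k\varepsilon_k+\gamma_k^2$ and
$$
\mathcal J_k(m)=J_k(0)-\gamma_k\int_0^T\Lambda\,dt+\gamma_k\varepsilon_kE(m)+\gamma_k^2G_\zeta(m).
$$

**Theorem 4.1.** *Assume (H), (2.1) and (4.4), and let $u_k$ solve $(\mathrm P_k)$. Along a subsequence, the shares converge weakly\* to a minimizer $m$ of $F_\theta$ on $\mathcal S$, and*
$$
u_k/\gamma_k\overset*\rightharpoonup\nu_m,\qquad J_k(u_k)=\mathcal J_k(m)+o(\rho_k).
$$
*If $\theta<\infty$, then for almost all $t$,*
$$
\frac{\kappa_k}{\varepsilon_k}\,u_k(x_i+\sqrt{\varepsilon_k}X,t)\to s_iU_i^{m_i(t)}(X)\quad\text{locally uniformly in }X,
\tag{4.5}
$$
$$
\varepsilon_k^{-n/2}\,|\{u_k(t)\ne0\}|\to\sum_i\frac{m_i^{1-\alpha}}{\alpha c_i}.
\tag{4.6}
$$

The proof rests on two lemmas, which have the same assumptions.

**Lemma 4.2.** *Let $u_k$ be stationary for $(\mathrm P_k)$. Along a subsequence, the shares converge weakly\* to some $m\in\mathcal S$, $u_k/\gamma_k\overset*\rightharpoonup\nu_m$, $(y_{u_k}-\hat y)/\gamma_k\to z_m$ in $L^2(Q)$, and*
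$$
J_k(u_k)\ge\mathcal J_k(m)+o(\rho_k).
\tag{4.7}
$$
*If $\theta<\infty$, then (4.5) and (4.6) hold, and $F_\theta'(m)(m'-m)\ge0$ for all $m'\in\mathcal S$.*

*Proof.* Fix $t<T$. By (3.1) and (4.1), the threshold $\lambda_k(t)$ is positive for large $k$, so $\|u_k(t)\|_{L^1}=\gamma_k$. Moreover, $u_k(t)$ is supported in balls of radius $C_t\sqrt{\varepsilon_k+\gamma_k}$ around the peaks, and it has sign $s_i$ near $x_i$.

Consequently, any weak\* limit $m$ of the shares lies in $\mathcal S$. Dominated convergence in $t$ gives $u_k/\gamma_k\overset*\rightharpoonup\nu_m$. The states converge by Lemma 2.1 and (2.6). In view of (2.8),
$$
J_k(u_k)=J_k(0)-\gamma_k\int_0^T\Lambda+\int_0^Te_k+\gamma_k^2G_\zeta(m)+o(\gamma_k^2),
$$
where
$$
e_k(t)=\gamma_k\Lambda(t)+\int_\Omega\Big(\hat\varphi u_k+\frac{\kappa_k}2u_k^2\Big)dx\ge0 .
$$
This proves (4.7) if $\theta=\infty$.

Now let $\theta<\infty$. By (2.7) and compactness, $(\varphi_{u_k}-\hat\varphi)/\gamma_k$ converges uniformly to $\phi:=\phi_{wz_m-\zeta}$. The numbers $\beta_k=(\Lambda(t)-\lambda_k(t))/\varepsilon_k$ are bounded above by (3.1). They are bounded below because $u_k(t)\neq0$ forces $\lambda_k(t)\le\Lambda(t)+C_1\gamma_k$. By (2.3) and Taylor's formula, uniformly for bounded $X$,
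$$
\frac{\kappa_k}{\varepsilon_k}\,s_iu_k(x_i+\sqrt{\varepsilon_k}X,t)=\Big(\beta_k-\theta s_i\phi(x_i,t)-\tfrac12X\cdot H_iX+o(1)\Big)^+ .
\tag{4.8}
$$
The rescaled supports are bounded and the total mass is $\gamma_k$. By (4.3), every cluster point $\beta$ of $\beta_k$ therefore satisfies
$$
\sum_i\big((\beta-\theta s_i\phi(x_i,t))^+/c_i\big)^{1/\alpha}=1 .
$$
This equation determines $\beta$. Hence the shares converge pointwise, and for almost all $t$,
$$
c_im_i^\alpha=(\beta-\theta s_i\phi(x_i,t))^+ .
\tag{4.9}
$$
Now (4.5) and (4.6) follow from (4.8).

For large $k$ we have $e_k(t)=\int_\Omega(d|u_k|+\frac{\kappa_k}2u_k^2)$. So (4.3) gives
$$
\frac{e_k(t)}{\gamma_k\varepsilon_k}\to\sum_i\frac{c_im_i^{1+\alpha}}{1+\alpha},
$$
and Fatou's lemma proves (4.7).

Finally, by (2.5),
$$
F_\theta'(m)h=\int_0^T\sum_i\big(c_im_i^\alpha+\theta s_i\phi(x_i,t)\big)h_i\,dt .
$$
By (4.9), the bracket is at least $\beta(t)$, with equality where $m_i>0$. This gives the variational inequality. ∎

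**Lemma 4.3.** *For every $m\in\mathcal S$ there are feasible controls $u_k$ such that $(y_{u_k}-\hat y)/\gamma_k\to z_m$ in $L^2(Q)$ and $J_k(u_k)\le\mathcal J_k(m)+o(\rho_k)$.*

*Proof.* Fix $T'<T$ and put
$$
u_k(x,t)=\begin{cases}\dfrac{\varepsilon_k}{\kappa_k}\displaystyle\sum_is_iU_i^{m_i(t)}\Big(\frac{x-x_i}{\sqrt{\varepsilon_k}}\Big),&t\le T',\\[3mm]\dfrac{\gamma_k}{|B_{\sqrt{\varepsilon_k}}|}\displaystyle\sum_is_im_i(t)\,\chi_{B_{\sqrt{\varepsilon_k}}(x_i)}(x),&t>T'.\end{cases}
$$
For large $k$ these controls are feasible and $|u_k|\le C\varepsilon_k/\kappa_k\le C_0/\kappa_k$. Also $u_k/\gamma_k\overset*\rightharpoonup\nu_m$.

Define $e_k$ as in the previous proof. For $t\le T'$ the summands have disjoint supports, and (4.3) gives, uniformly in $t$,
$$
e_k(t)=\gamma_k\varepsilon_k\Big(\sum_i\frac{c_im_i^{1+\alpha}}{1+\alpha}+o(1)\Big).
$$
For $t>T'$, (4.1) gives $e_k(t)\le C\gamma_k\varepsilon_k$, with $C$ independent of $T'$. Let $T'=T'_k$ tend to $T$ slowly enough, and apply Lemmas 2.1 and 2.2. ∎

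*Proof of Theorem 4.1.* Take $m$ from Lemma 4.2. For every $m'\in\mathcal S$, the two lemmas give
$$
\mathcal J_k(m)\le J_k(u_k)+o(\rho_k)\le\mathcal J_k(m')+o(\rho_k).
$$
Dividing $\mathcal J_k(m)-\mathcal J_k(m')$ by $\rho_k$, we obtain $F_\theta(m)\le F_\theta(m')$. The choice $m'=m$ gives the expansion of the optimal value. ∎

**Corollary 4.4.** *If $\theta=0$, in particular if $\kappa$ is fixed, the shares converge to*
$$
m_i=\frac{(\det H_i)^{-1/2}}{\sum_j(\det H_j)^{-1/2}},
$$
*and*
$$
\min J_k=J_k(0)-\gamma_k\int_0^T\Lambda\,dt+\frac{\gamma_k(\kappa_k\gamma_k)^\alpha}{1+\alpha}\Big[\int_0^T\Big(\sum_ic_i^{-1/\alpha}\Big)^{-\alpha}dt+o(1)\Big].
$$

This follows from (4.9) with $\theta=0$.

## 5. The critical budget

We define
$$
\theta^*=\sup\{\theta\ge0:\ E+\theta G_\zeta\text{ is convex on }\mathcal S\}.
$$
This number does not depend on $\zeta$. It is infinite if $w\ge0$, or if $N(t)=1$ almost everywhere.

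It is always positive. Indeed, since $\hat\varphi(T)=0$, there is $T_0<T$ such that
$$
w\ge\tfrac12\qquad\text{for }t\ge T_0 .
\tag{5.1}
$$
By (2.4), $\int_Qwz_h^2\ge-C\int_0^{T_0}\sum_ih_i^2$ for every bounded family $h$. On the other hand, the integrand of $E$ is uniformly convex for $t\le T_0$.

**Theorem 5.1.** *Assume (H). Let $\gamma_k\to0$ and $\kappa_k$ satisfy (2.1), and let $\theta_k\to\theta\in[0,\infty]$.*

*(i) If $\theta<\theta^*$, then for every bounded sequence $\zeta_k$ in $L^\infty(Q)$, problem $(\mathrm P_k)$ has exactly one stationary control for all large $k$.*

*(ii) If $\theta>\theta^*$, there is a bounded sequence $\zeta_k$ in a finite-dimensional subspace of $C_c^\infty(Q)$ such that $(\mathrm P_k)$ has at least two global solutions for all large $k$.*

When $\theta^*<\infty$, the critical budget is thus $\gamma\sim(\theta^*)^{1+2/n}\kappa^{2/n}$.

*Proof of (i).* Suppose that, along a subsequence, there are two distinct stationary controls $u_k^1$ and $u_k^2$. We pass to further subsequences without mention, and we may assume (4.4).

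Fix $\theta'\in(\theta,\theta^*)$ such that $F_{\theta'}$ is convex. Then
$$
F_\theta=\Big(1-\frac\theta{\theta'}\Big)E+\frac\theta{\theta'}F_{\theta'}
$$
is strictly convex. By Lemma 4.2, the shares of both sequences converge to its unique minimizer $\bar m$. Put
$$
\omega_i=\frac{\bar m_i^{1-\alpha}}{\alpha c_i},\qquad\mathcal E(h)=\int_0^T\sum_i\frac{h_i^2}{\omega_i}\,dt,
$$
with the conventions $0/0=0$ and $h^2/0=\infty$ for $h\ne0$.

*Step I: an inequality for the difference.* Let $v$, $z$ and $\phi$ denote the differences of the two controls, states and adjoint states. By (2.6), $z$ solves a linear equation with source $v$ and potential $\hat b+o(1)$. Hence $\|z-z_v\|_{L^2(Q)}=o(\|z\|_{L^2(Q)})$. Moreover, $\phi=\phi_g$ with
$$
g=z-\big(a_y(y_{u_k^1})-a_y(y_{u_k^2})\big)\varphi_{u_k^2}-\big(a_y(y_{u_k^1})-\hat b\big)\phi=(w+o(1))z+o(1)\phi .
$$
In particular $\|\phi\|_{L^2(Q)}\le C\|z\|_{L^2(Q)}$, and
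$$
\int_Q\phi v=\int_Qgz_v=\int_Qwz_v^2+o(\|z_v\|^2_{L^2(Q)}).
$$
The variational inequalities of the two projections give $\int_Q(\phi+\kappa_kv)v\le0$. Setting $v_k=v/\|z_v\|_{L^2(Q)}$, we obtain
$$
\kappa_k\|v_k\|_{L^2(Q)}^2+\int_Qwz_{v_k}^2\le o(1),\qquad\|z_{v_k}\|_{L^2(Q)}=1 .
\tag{5.2}
$$
We may assume that $\kappa_k\|v_k\|^2_{L^2(Q)}\to\ell<\infty$ and that $z_{v_k}\rightharpoonup\bar z$ in $L^2(Q)$.

*Step II: identification of the limit.* Define
$$
h_{k,i}(t)=s_i\int_{V_i(t)}v_k\,dx,\qquad\omega_{k,i}(t)=\varepsilon_k^{-n/2}\,|\{v_k(t)\ne0\}\cap V_i(t)| .
$$
By (3.1) and (4.2), the $\omega_{k,i}$ are bounded on each interval $[0,T']$ with $T'<T$. By (4.8) and (4.9), $\limsup_k\omega_{k,i}\le\omega_i$ almost everywhere. The Cauchy–Schwarz inequality gives, for $t\le T'$,
$$
\sum_i\frac{h_{k,i}^2}{\omega_{k,i}}\le\theta_k\kappa_k\|v_k(t)\|^2_{L^2(\Omega)},\qquad\|v_k(t)\|^2_{L^1(\Omega)}\le C_{T'}\theta_k\kappa_k\|v_k(t)\|^2_{L^2(\Omega)} .
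\tag{5.3}
$$
So $v_k$ is bounded in $L^2(0,T';L^1(\Omega))$, and $h_k\rightharpoonup h$ in $L^2(0,T')$ for every $T'<T$.

For fixed $t$ and large $k$, both controls have norm $\gamma_k$ and sign $s_i$ in $V_i(t)$. Thus $\sum_ih_{k,i}(t)=0$, and in the limit $\sum_ih_i=0$.

For $\psi\in C(\bar Q)$ we have
$$
\Big|\int_\Omega\psi v_k\,dx-\sum_is_ih_{k,i}\,\psi(x_i,t)\Big|\le\eta_k(t)\,\|v_k(t)\|_{L^1(\Omega)} .
$$
Here $\eta_k$ is bounded and tends to zero pointwise, because the supports shrink to the peaks. Hence $v_k\overset*\rightharpoonup\nu_h$ on $(0,T')$. By Lemma 2.1, $\bar z=z_h$, and $z_{v_k}\to z_h$ strongly in $L^2(\Omega\times(0,T'))$.

Let $f$ be a bounded family that vanishes for $t>T'$. From (5.3), the inequality $h^2/\omega\ge2hf-\omega f^2$ and Fatou's lemma, we get
$$
\int_0^T\sum_i(2h_if_i-\omega_if_i^2)\,dt\le\theta\ell .
$$
Taking the supremum over $f$ and $T'$ gives
$$
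\mathcal E(h)\le\theta\ell .
\tag{5.4}
$$
By (5.1) and the strong convergence on $(0,T_0)$,
$$
\liminf_k\int_Qw(z_{v_k}-z_h)^2\ge\tfrac12\lim_k\|z_{v_k}-z_h\|_{L^2(Q)}^2=\tfrac12\big(1-\|z_h\|_{L^2(Q)}^2\big).
$$
Therefore (5.2) yields
$$
\ell+\int_Qwz_h^2+\tfrac12\big(1-\|z_h\|^2_{L^2(Q)}\big)\le0 .
\tag{5.5}
$$

*Step III: use of convexity.* We claim that
$$
\mathcal E(h)+\theta'\int_Qwz_h^2\ge0 .
\tag{5.6}
$$
Let $h^j$ equal $h$ at those times $t\le T'$ at which $|h_i|\le j\bar m_i$ for all $i$, and let it be zero otherwise. Then $\bar m+\tau h^j\in\mathcal S$ for small $|\tau|$. The second derivative of $F_{\theta'}$ along this line is nonnegative, which is (5.6) for $h^j$.

Since $\mathcal E(h)<\infty$, we have $h^j\to h':=h\chi_{(0,T')}$ in $L^2$. Hence $\mathcal E(h)+\theta'\int_Qwz_{h'}^2\ge0$.

For $t<T'$ we have $z_{h'}=z_h$. For almost every $T'$, the function $z_{h'}$ solves the homogeneous equation on $(T',T)$ with initial value $z_h(T')$. Thus
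$$
\int_{T'}^T\|z_{h'}(t)\|^2_{L^2(\Omega)}\,dt\le C(T-T')\,\|z_h(T')\|^2_{L^2(\Omega)} .
$$
Because $z_h\in L^2(Q)$, the right-hand side tends to zero along a suitable sequence $T'\to T$. This proves (5.6).

*Step IV: contradiction.* Combining (5.4)–(5.6), we get
$$
\Big(1-\frac\theta{\theta'}\Big)\ell+\tfrac12\big(1-\|z_h\|_{L^2(Q)}^2\big)\le0 .
$$
Both terms are nonnegative, so $\ell=0$ and $\|z_h\|_{L^2(Q)}=1$. But $\ell=0$ and (5.4) imply $h=0$, a contradiction. ∎

*Proof of (ii).* Put $F=\theta^{-1}E+G_0$, with $\infty^{-1}=0$. This functional is not convex. So there are $m^0,m^1\in\mathcal S$, with midpoint $\bar m$, such that
$$
F(\bar m)>\mu:=\tfrac12\big(F(m^0)+F(m^1)\big).
$$
Take an orthonormal basis of $L^2(Q)$ in $C_c^\infty(Q)$. Let $P_L$ be the orthogonal projection onto the span $X_L$ of its first $L$ elements. By compactness of $\mathcal S$, lower semicontinuity of $F$ and injectivity of $m\mapsto z_m$, we can fix $L$ so large that
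$$
\min_{m\in\mathcal S}\Big\{F(m)+\frac L2\|P_L(z_m-z_{\bar m})\|_{L^2(Q)}^2\Big\}>\mu .
\tag{5.7}
$$

For feasible $u$, and with $\kappa=\kappa_k$ in $J$, set
$$
Y_u=\frac{y_u-\hat y}{\gamma_k},\qquad I_k(u)=\gamma_k^{-2}\Big(J(u)-J(0)+\gamma_k\int_0^T\Lambda\Big).
$$
For $\zeta\in X_L$ define
$$
D_k(\zeta)=\min_u\Big\{I_k(u)-\int_Q\zeta\,(Y_u-z_{\bar m})\Big\}-\frac1{2L}\|\zeta\|^2_{L^2(Q)} .
$$
The minimizers in this formula are exactly the solutions for the target $y_d+\gamma_k\zeta$. Since $\|Y_u\|_{L^2(Q)}\le C$, the function $D_k$ is continuous and
$$
D_k(\zeta)\le D_k(0)+C\|\zeta\|_{L^2(Q)}-\frac1{2L}\|\zeta\|_{L^2(Q)}^2 .
$$
So $D_k$ has a maximizer $\zeta_k$, and the sequence $\zeta_k$ is bounded. Insert the controls given by Lemma 4.3 for $m^0$ and for $m^1$, and average the two inequalities. This gives
$$
\limsup_kD_k(\zeta_k)\le\mu .
\tag{5.8}
$$

Suppose that, for infinitely many $k$, problem $(\mathrm P_k)$ with this $\zeta_k$ has a unique solution $u_k$. Fix such a $k$ and $e\in X_L$, and let $u^\tau$ be a solution for $\zeta_k+\tau e$. As $\tau\searrow0$, the controls $u^\tau$ are bounded in $L^\infty(Q)$, and their weak\* limits solve $(\mathrm P_k)$. Hence $Y_{u^\tau}\to Y_{u_k}$ in $L^2(Q)$. Moreover,
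$$
0\ge D_k(\zeta_k+\tau e)-D_k(\zeta_k)\ge-\tau\int_Qe\,\big(Y_{u^\tau}-z_{\bar m}+\zeta_k/L\big)-O(\tau^2).
$$
As $e$ is arbitrary, we conclude that $\zeta_k=-LP_L(Y_{u_k}-z_{\bar m})$. Therefore
$$
D_k(\zeta_k)=I_k(u_k)+\frac L2\|P_L(Y_{u_k}-z_{\bar m})\|^2_{L^2(Q)} .
$$
By Lemma 4.2, along a subsequence $Y_{u_k}\to z_m$ and $\liminf I_k(u_k)\ge F(m)$ for some $m\in\mathcal S$. Then (5.7) contradicts (5.8). ∎

For symmetric data, no perturbation of the target is needed.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $\zeta_k=0$. Suppose that an isometry $\mathcal R$ leaves $\Omega$, $A$, $a$, $y_0$ and $y_d$ invariant. Suppose also that, for almost all $t$, there are exactly two peaks and $\mathcal R$ exchanges them. Then*
$$
\frac1{\theta^*}=\sup_{0\ne h\in L^\infty(0,T)}\frac{\big(-\int_Qw\,z_{(h,-h)}^2\,dx\,dt\big)^+}{2^{2-\alpha}\,\alpha\int_0^Tc_1h^2\,dt}.
\tag{5.9}
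$$
*For large $k$, the solution is unique and $\mathcal R$-invariant if $\theta<\theta^*$. If $\theta>\theta^*$, no solution is $\mathcal R$-invariant, so there are at least two.*

*Proof.* We have $c_1=c_2$. For $m=(\frac12+\tau,\frac12-\tau)$, the second derivative in $\tau$ of the integrand of $E$ is
$$
\alpha c_1\big[(\tfrac12+\tau)^{\alpha-1}+(\tfrac12-\tau)^{\alpha-1}\big]\ge2^{2-\alpha}\alpha c_1,
$$
with equality at $\tau=0$. So $F_\theta$ is convex if and only if its second derivative at $(\frac12,\frac12)$ is nonnegative. This gives (5.9).

For $\theta<\theta^*$, apply Theorem 5.1(i). For $\theta>\theta^*$, the point $(\frac12,\frac12)$ does not minimize $F_\theta$. It would be the limit of the shares of any sequence of invariant solutions, so Theorem 4.1 excludes such a sequence. ∎

## 6. Optimal controls above the critical budget

In this section we assume, in addition to (H), that $w$ is continuous in $Q$. We call a peak $x_i(t)$ *concave* if $w(x_i(t),t)<0$.

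**Lemma 6.1.** *Let $i\ne j$, and let $I\subset(0,T)$ be a set of positive measure on which $x_i$ and $x_j$ are defined and concave. Then there is a bounded family $h$, vanishing outside $I$, such that $h_i=-h_j$, all other components are zero, and $\int_Qwz_h^2<0$. In particular, $\theta^*<\infty$.*

*Proof.* By Lusin's theorem we may assume that $I$ is compact and that $x_i,x_j$ are continuous on $I$. Their graphs form a compact set $Z\subset Q$. We have $w\le-w_0<0$ in an open neighborhood $O$ of $Z$. Take a smooth function $\eta$ that vanishes near $Z$ and equals $1$ outside $O$.

Let $v\in L^\infty(Q)$ satisfy $\eta v=0$. Testing the equation for $z_v$ with $\eta^2z_v$ gives $\|\eta\nabla z_v\|_{L^2(Q)}\le C\|z_v\|_{L^2(Q)}$. Using the equation once more, we get
$$
\|\eta^2z_v\|_{L^2(0,T;H_0^1(\Omega))}+\|\partial_t(\eta^2z_v)\|_{L^2(0,T;H^{-1}(\Omega))}\le C\|z_v\|_{L^2(Q)} .
\tag{6.1}
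$$
By mollification in $x$ and Lemma 2.1, (6.1) also holds for $z_h$, for every $h$ of the form described in the statement.

These functions $z_h$ form an infinite-dimensional linear space, so it contains a sequence $z^l$ that is orthonormal in $L^2(Q)$. This sequence converges weakly to zero. By (6.1) and the Aubin–Lions lemma, $\eta^2z^l\to0$ strongly. Hence $\int_{Q\setminus O}(z^l)^2\to0$, and
$$
\limsup_l\int_Qw(z^l)^2\le-w_0 .
$$
This gives the required $h$. It follows that $G_\zeta$ is not convex on $\mathcal S$, and so $\theta^*<\infty$. ∎

**Theorem 6.2.** *Let $m$ minimize $F_\infty$ on $\mathcal S$. For almost all $t$, at most one concave peak has a positive share.*

*Consequently, assume (2.1) and (4.4) with $\theta=\infty$. If all peaks are concave for $t$ in a measurable set $I$, then the shares of any solutions of $(\mathrm P_k)$ satisfy*
$$
\max_im_{k,i}\to1\quad\text{in }L^1(I).
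$$

*Proof.* If the first claim fails, there are $i\ne j$, $\mu>0$ and a set of positive measure on which both peaks are concave and $m_i,m_j\ge\mu$. Take $h$ from Lemma 6.1. For small $\tau>0$ we have $m\pm\tau h\in\mathcal S$ and
$$
G_\zeta(m+\tau h)+G_\zeta(m-\tau h)-2G_\zeta(m)=\tau^2\int_Qwz_h^2<0 .
$$
This contradicts minimality.

For the second claim, Theorem 4.1 and the first claim show that every weak\* limit of the shares takes only the values $0$ and $1$ on $I$. For functions with values in $[0,1]$, weak\* convergence to such a limit is strong in $L^1(I)$. ∎

The selected peak need not stay the same, even when the peaks themselves do not move.

**Theorem 6.3.** *Let $A=-\Delta$, $y_0=0$ and $a=a(y)$, with $a(0)=0$ and $a''(0)\ne0$. Let $\Omega$ be symmetric about a hyperplane, and let $l\in\mathbb N$. There is a smooth symmetric target satisfying (H), with two fixed peaks and $\theta^*<\infty$, that has the following property.*

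*For every minimizer $m$ of $G_0$, the function $m_1$ takes only the values $0$ and $1$ almost everywhere in $(0,\frac34T)$. It takes both values, on sets of positive measure, in each of the $l$ equal subintervals of $(0,\frac34T)$.*

*Proof.* Here $\hat y=0$. Fix two distinct mirror points $x_1,x_2\in\Omega$. Take a radial function $\psi\in C_c^\infty(B_1)$ with $0\le\psi\le1$ whose only maximum point is the nondegenerate one $\psi(0)=1$. For small $r>0$ put
$$
\hat\varphi=\frac{4(T-t)}{T\,a''(0)}\sum_{i=1}^2\psi\Big(\frac{x-x_i}r\Big),\qquad y_d=\partial_t\hat\varphi+\Delta\hat\varphi-a'(0)\hat\varphi .
$$
Then $\hat\varphi$ is the adjoint state of the zero control, and (H) holds. Also $w(x_i,t)=1-4(T-t)/T$, which is negative for $t<\frac34T$. Lemma 6.1 gives $\theta^*<\infty$, and Theorem 6.2 gives $m_1\in\{0,1\}$ on $(0,\frac34T)$.

The map $m\mapsto z_m$ does not depend on $r$. As $r\to0$, the function $w$ stays bounded and tends to $1$ almost everywhere. By the higher integrability in Lemma 2.1, $G_0(m)\to\frac12\|z_m\|^2_{L^2(Q)}$ uniformly on $\mathcal S$. This limit is strictly convex and symmetric, so its only minimizer is $(\frac12,\frac12)$.

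Hence the minimizers of $G_0$ converge weakly\* to $(\frac12,\frac12)$ as $r\to0$. For small $r$, the mean of $m_1$ over each of the $l$ subintervals therefore lies strictly between $0$ and $1$. ∎

**Remark 6.4.** The transition also occurs for time-independent data in the Nagumo model mentioned in [6]. Take $\Omega=(0,\pi)^2$ with coordinates $(\xi_1,\xi_2)$, $A=-\Delta$, $y_0=0$, and $a(y)=y(y-\beta)(y-1)$ with $0<\beta<1$. Let $y_d=M\psi$, where $M>0$ and
$$
\psi=2\sin3\xi_1\sin\xi_2-\sin\xi_1\sin3\xi_2=\sin\xi_1\sin\xi_2\,(3-8\sin^2\xi_1+4\sin^2\xi_2).
$$
Since $-\Delta\psi=10\psi$, we have
$$
\hat\varphi=-M\psi\,\frac{1-e^{-(10+\beta)(T-t)}}{10+\beta}.
$$
Moreover $\max\psi=\frac{14}3\sqrt{7/24}$, which exceeds $-\min\psi=\frac{10}3\sqrt{5/12}$. So there are exactly two peaks, given by $\xi_2=\pi/2$ and $\sin^2\xi_1=7/24$. They are nondegenerate and are exchanged by the reflection $\xi_1\mapsto\pi-\xi_1$.

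Here $w=1+2(1+\beta)\hat\varphi$, so both peaks are concave near $t=0$ when $M$ is large. In that case $0<\theta^*<\infty$. By Corollary 5.2, as $\gamma\to0$ with $\gamma/\kappa$ converging, the solution is unique and symmetric if the limit is below $(\theta^*)^2$. If the limit is above $(\theta^*)^2$, every solution breaks the symmetry.
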